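# Linear Pairs of Matching Dependencies: A Short Hardness Proof and a Restricted Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gardezi and Bertossi stated a dichotomy for resolved query answering under linear pairs of matching dependencies (MDs) on two predicates, with disjoint right-hand sides and transitive similarities. We give a shorter proof of its entire hardness half. Like the original reduction, it assumes that pairwise dissimilar values can be generated efficiently, and it does not assume transitivity.

The rest cannot be proved as stated unless P = NP. The tractability criterion admits a coNP-hard pair with equality as similarity. Moreover, if P ≠ NP, there is a transitive similarity for which some pair is neither easy nor hard.

We recover the dichotomy, with its original criterion, when each attribute in the condition of the first MD is compared with only one attribute. For this we also assume a single transitive similarity, with an efficient test for whether a value is similar to any other value.

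## 1. Introduction

A database often holds several descriptions of one real-world object, and *entity resolution* is the task of finding and merging them. Matching dependencies [3] specify this task by rules. For example,

$$R[A]\approx S[A']\rightarrow R[C]\doteq S[C']$$

asks that two tuples with similar values for $A$ and $A'$ be given a common value for $C$ and $C'$. In the semantics of Gardezi, Bertossi and Kiringa [5], the common value is arbitrary, and the rules are applied until nothing is left to merge. The outcomes with the fewest changes are the *minimally resolved instances* (MRIs). A query answer that holds in all of them is a *resolved answer*.

Gardezi and Bertossi [4] studied *linear pairs*, in which the first MD changes values that the second one tests. Their main result is a dichotomy for projection queries: a syntactic criterion separates polynomial-time pairs from NP-hard ones. The hardness proof uses four constructions, each with its own analysis of the optimal updates. We know of no shorter proof. The criterion reappears in [1, 2] for a different class of queries. Our statements and comparisons refer to [4].

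We do not prove the dichotomy at its stated strength, because it is false unless P = NP. Our contributions are as follows.

1. We prove hardness for every pair covered by [4, Theorem 2], given the efficient supply of dissimilar values that the original reduction also needs. One construction, analyzed by a single charging argument, replaces three of the four original ones. The fourth is replaced by a construction whose lower bound is one inequality.

2. We prove the dichotomy when each attribute in the condition of the first MD is compared with only one attribute, under assumptions (A1) and (A2) of Section 2 on similarity.

3. Assuming P ≠ NP, we refute the tractability criterion [4, Theorem 1] and the easy-or-hard statement [4, Theorem 3].

Several ideas come from [4]: reducing from a covering problem, letting a set of tuples select a covering element through its update value, and using the second update to undo the first. Kolahi and Lakshmanan [6] used vertex cover for the related problem of repairing functional dependencies by updates. Tractability when the second condition includes the first is attributed in [4] to [5]. We prove it directly, to exhibit the assumption that it needs.

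Section 2 fixes the setting. Section 3 presents the positive results, and Section 4 the counterexamples. Section 5 concludes. The proofs are in the appendix.

## 2. Preliminaries

We consider two distinct predicates $R$ and $S$ over one domain. Tuples have identifiers, and a *position* is a tuple together with one of its attributes. An MD has the form

$$m:\quad \bigwedge_i R[A_i]\approx_i S[A'_i]\ \rightarrow\ \bigwedge_j R[C_j]\doteq S[C'_j].$$

The similarities are reflexive, symmetric and decidable in polynomial time. The sets of attributes on the two sides are $\mathit{LHS}(m)$ and $\mathit{RHS}(m)$. The atoms on each side form a graph on these attributes. Its connected components are the *L-components* and *R-components* of $m$, respectively.

Throughout, $M=(m_1,m_2)$ is a *linear pair* on $R,S$ with disjoint right-hand sides. Linearity means that $\mathit{RHS}(m_1)$ meets $\mathit{LHS}(m_2)$, and that there is no other overlap between a right-hand and a left-hand side. The positions under $\mathit{RHS}(m_2)$ are called *outputs*.

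An $R$-tuple $r$ and an $S$-tuple $s$ *$m$-match* if they satisfy the left-hand side of $m$. In that case, join $(r,C_j)$ to $(s,C'_j)$ for every $j$. The resulting components of the positions under $\mathit{RHS}(m)$, singletons included, are the *$m$-cells*.

A position is modifiable in the sense of [4, 5] exactly when its cell contains two different values. So a *step* simultaneously gives each non-constant cell an arbitrary common value, and changes nothing else. In particular, a cell can always be given a value that it already contains. A *resolved instance* of $D$ is an instance that is reachable from $D$ by steps and has only constant cells.

The $m_1$-cells never change as sets of positions, and they are constant after one step. From then on the $m_2$-cells are fixed, and they are constant after a second step. The resolved instances are therefore the endpoints of the *runs*

$$D\rightarrow D_1\rightarrow D_2 .$$

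A *change* is a position whose values in $D$ and $D_2$ differ. An MRI is a resolved instance with the fewest changes.

**Example 1.** Consider $R[A,C,H]$, $S[A',B',C',H']$ and

$$
\begin{aligned}
m_1&:\ R[A]\approx S[A']\rightarrow R[C]\doteq S[C'],\\
m_2&:\ R[A]\approx S[A']\wedge R[C]\approx S[B']\rightarrow R[H]\doteq S[H'].
\end{aligned}
$$

Suppose that numbers are similar only to themselves, and that $w$ is not a number. Let $D_w$ consist of

$$
\begin{gathered}
R(0,1,0),\quad R(0,2,0),\\
S(0,1,3,1),\quad S(0,1,4,1),\quad S(0,2,5,1),\quad S(0,2,6,1),\quad S(0,w,7,0).
\end{gathered}
$$

There is one $m_1$-cell, with values $1,\dots,7$. Let $x$ be the value it receives.

- If $x\approx w$, seven changes are necessary and sufficient. The $R$-tuples take output 1 in the first step. They then match the last $S$-tuple and return to 0.
- If $x\in\{1,2\}$, there are six changes in the $m_1$-cell. Two outputs that were 0 and two that were 1 must also end equal, so there are at least eight changes.
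- Otherwise $D_1$ has no $m_2$-matches. Each of the two non-constant $m_2$-cells of $D$ retains a change, so again there are at least eight.

Thus the possible values of $x$ in an MRI are exactly the values similar to $w$. □

**Definition 1** [4]. For an attribute $X[A]$, the *resolved answer problem* (RAP) asks, given $D$ and a value $a$, whether $a$ occurs in column $X[A]$ of every MRI of $D$. The pair $M$ is *easy* if all these problems are in P. It is *hard* if one of them is NP-hard under Turing reductions. □

**Definition 2.** Let $X\in\{R,S\}$. Link two attributes of $X$ if they share an R-component of $m_1$ or an L-component of $m_2$. An *equivalent set* (ES) of $X$ is a connected class that meets $\mathit{LHS}(m_2)$. We call $X$ *critical* if all of the following hold:

- (i) some attribute of $X$ is in $\mathit{RHS}(m_1)\cap \mathit{LHS}(m_2)$;
- (ii) some ES of $X$ is disjoint from $\mathit{LHS}(m_1)$;
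- (iii) some L-component of $m_1$ has no attribute of $X$ in $\mathit{LHS}(m_2)$.

The pair $M$ is *critical* if $R$ or $S$ is. □

In these terms, [4] makes three claims. Its Theorem 1 says that non-critical pairs are easy if the similarities are transitive. Its Theorem 2 says that critical pairs are hard if each similarity has infinitely many mutually dissimilar values. Its Theorem 3 says that, under both hypotheses, every pair is easy or hard.

We will refer to two assumptions.

**(A1)** In time polynomial in $n$, one can list $n$ values that are pairwise dissimilar under all similarities in $M$.

**(A2)** All atoms use one transitive similarity, and one can decide in polynomial time whether a given value is similar to some other value of the domain.

Assumption (A1) is the form in which the reduction in [4] uses its hypothesis, since it constructs instances whose distinct values are dissimilar. Equality on strings satisfies both assumptions.

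## 3. The Complexity of RAP for Linear Pairs

### 3.1 Hard pairs

**Example 2.** The pair

$$R[A]=S[A']\rightarrow R[C]\doteq S[C'],\qquad R[C]=S[C']\rightarrow R[H]\doteq S[H']$$

is critical. Tuples with a common value for $A$ and $A'$ can represent an edge of a graph, with its endpoints as the most frequent values for $C$ and $C'$. The first MD makes the edge select an endpoint. The second can impose one change for each selected vertex, however many edges select it. Minimizing changes then means finding a minimum vertex cover. □

For a general critical pair, an edge might avoid paying by choosing values that match nothing. We prevent this by letting it match both endpoints in the original instance, so that it leaves a trace in the first step or in the second. A separate reduction handles the case in which the ES in (ii) cannot be updated at all.

**Theorem 1.** Under (A1), every critical linear pair with disjoint right-hand sides is hard. □

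### 3.2 Easy pairs and a restricted dichotomy

In Example 1, the condition of $m_2$ includes that of $m_1$. Choices made for different sets of $m_1$-matching tuples then do not interact.

**Proposition 1.** Assume (A1), and that all atoms use one transitive similarity. Suppose that every similarity atom of $m_1$ occurs in $m_2$. Then each RAP for $M$ can be decided on input $(D,a)$ in polynomial time, given one bit that tells whether $a$ is similar to another value. In particular, $M$ is easy if (A2) holds. □

**Theorem 2.** Assume (A1) and (A2). Let $M$ be a linear pair with disjoint right-hand sides, in which each attribute of $\mathit{LHS}(m_1)$ is compared with only one attribute throughout $M$. Then $M$ is hard if it is critical, and easy otherwise. The second case occurs exactly when every similarity atom of $m_1$ occurs in $m_2$. □

The syntactic hypothesis holds, for example, for the *pair-preserving* linear pairs of [1]. It places no restriction on attributes outside $\mathit{LHS}(m_1)$.

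## 4. Limits of the Dichotomy

The syntactic hypothesis of Theorem 2 cannot simply be dropped.

**Example 3.** On $R[A,B,C,H]$ and $S[A',B',C',H']$, let

$$
\begin{aligned}
m_1&:\ R[A]=S[A']\rightarrow R[C]\doteq S[C'],\\
m_2&:\ R[A]=S[B']\wedge R[B]=S[A']\wedge R[C]=S[C']\rightarrow R[H]\doteq S[H'].
\end{aligned}
$$

Both $A$ and $A'$ occur in $\mathit{LHS}(m_2)$, so the pair is not critical. But $m_2$ does not compare them with each other. It can therefore connect different $m_1$-cells along the edges of any graph. □

**Proposition 2.** For the pair of Example 3, RAP for $R[C]$ is coNP-hard. □

Hence Lemma 1 and Theorem 1 of [4] are false unless P = NP. The proof of that lemma asserts a quadratic bound on the number of ways in which the first step can regroup the tuples. Here that number can be exponential.

One might still hope that every pair is easy or hard, according to some other criterion. Under the hypotheses of [4], this also fails.

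**Theorem 3.** If P ≠ NP, there is a transitive, polynomial-time decidable similarity satisfying (A1) for which the pair of Example 1 is neither easy nor hard. □

So the test required in (A2) cannot be dropped from Theorem 2 either.

## 5. Conclusions

Under (A1), the hardness half of the dichotomy in [4] follows from two reductions from vertex cover. The tractability half and the dichotomy itself need additional hypotheses, unless P = NP, and Theorem 2 provides sufficient ones.

We leave open whether every linear pair is easy or hard under (A1) and (A2), even for equality. By Proposition 2, if P ≠ NP, such a result would need a different criterion.

## Appendix A. Auxiliary Results and Proofs

An $m_1$-cell has the fewest changes when it receives one of its most frequent values. The *excess* of a run is its number of changes minus the sum of these minima. Each $m_1$-cell contributes a nonnegative amount to the excess, and each changed output contributes 1. The MRIs are the endpoints of the runs of minimum excess.

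We use the following standard observation.

**Lemma 1.** Given a graph without isolated vertices and a vertex $v$, it is NP-hard to decide whether $v$ is in some minimum vertex cover. It is also NP-hard to decide whether $v$ is in every one.

*Proof:* Take a nonempty graph with independence number $\alpha$. Add $k\geq1$ pairwise nonadjacent vertices, each adjacent to all the old ones. No independent set contains both old and new vertices. So a new vertex is in some minimum cover iff $\alpha\ge k$, and in every minimum cover iff $\alpha>k$. □

### Proof of Theorem 1

By symmetry, let $R$ be critical. Let the attribute $F$, the ES $E$ and the L-component $L$ witness (i), (ii) and (iii). Put $h=|\mathit{RHS}(m_2)|$. Let $G$ be a graph with $n$ vertices, none isolated, whose minimum vertex covers have size $\tau$.

We take 0, all names, and all *new* values to be distinct members of the list in (A1). Among these values, similarity is equality. A tuple "has $x$ on" a set of attributes if it has value $x$ for each of its own attributes in that set. Unspecified values are 0.

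A *block* is a set of tuples, from both predicates, that have a name private to the block on $L$, and 0 on the rest of $\mathit{LHS}(m_1)$. All other tuples are *loose*. Each loose $R$-tuple has its own new value on $L$. No loose $S$-tuple contains such a value or a block name.

Thus the $m_1$-matches are exactly the $R$–$S$ pairs within blocks, and a block has one $m_1$-cell for each R-component of $m_1$. By (iii), the values of an $R$-tuple on $L$ do not affect $m_2$. By (ii), its values on $E$ do not affect which tuples it $m_1$-matches. For the rest of this proof, "match" means "$m_2$-match".

#### Case 1: $E$ meets $\mathit{RHS}(m_1)$

Let $C$ be the union of the R-components of $m_1$ that meet $E$. Let $K$ be the union of the L-components of $m_2$ that meet $E$. The attributes of $R$ in $C\cup K$ are exactly those of $E$. Put $E_0=E\setminus C$ and $N=hn+2$.

*The instance.* Add a vertex $*$ adjacent to every vertex of $G$.

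- Create $N$ blocks for each edge of $G$, and one block for each edge $\{v,*\}$. For each endpoint $x$ of its edge, a block contains:
  - an $R$-tuple $r_x$ with $x$ on $E$;
  - an $S$-tuple $s_x$ with $x$ on $C$;
  - $h$ *twins* of $r_x$, which are $R$-tuples with $x$ on $E_0$, each with its own new value on $C$.
- For each vertex $x$, including $*$, create a loose $S$-tuple $t_x$ with $x$ on $K$. It matches every $r_x$.
- For each edge $e$ of $G$, consider the non-constant maps $p:E\to e$ that are constant within each R-component of $m_1$. For each such $p$, create a *trap*: $N$ loose $R$-tuples with values $p$ on $E$, each with its own new value on its outputs.
- For each vertex $v$ of $G$, designate a *flag* and set all its outputs to $v$. If $E_0=\emptyset$, the flag is $t_v$. Otherwise it is $r_v$ in the block of $\{v,*\}$.

The instance has polynomial size. In each cell of a block under $C$, the most frequent values are exactly the two endpoints. All other $m_1$-cells are constant. Let $c$ be the number of outputs of a flag, so $1\le c<h$.

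*From a cover to a run.* Let $W$ be a vertex cover of $G$. We construct a run of excess $c|W|$ whose only output changes set the flags of $W$ to 0.

Each block selects an endpoint and writes it on all of $C$. The block of $\{v,*\}$ selects $*$. If $E_0=\emptyset$, the other blocks select an endpoint in $W$. If $E_0\neq\emptyset$, they select an endpoint outside $W$ whenever there is one.

In both $D$ and $D_1$, every $R$-tuple is constant on each R-component of $m_1$. A matching pair has a single value on each L-component of $m_2$. As $E$ is connected through these components, a matching pair has one value $x$ throughout $E$ and $K$. This value is a vertex or $*$, since no $S$-tuple holds the new value of a twin.

Call the $R$-tuples with $x$ on $E$, together with their matches, *group $x$*. The groups are disjoint. Traps are never in a group, and twins are in no group of $D$.

In the first step, give output $v$ to group $v$ for each vertex $v\notin W$ of $G$. Give output 0 to all other groups. This is allowed, since each group contains a tuple that already has those outputs. In the second step, give output 0 to every group of $D_1$. This is allowed, since each such group contains a twin, whose outputs are still 0.

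It remains to check the members of the original group $v$, for a vertex $v\notin W$ of $G$. We need its flag to be unmatched in $D_1$, and all its other members to be matched. If a tuple $s_v$ was matched in $D$, it now matches $r_y$ in its own block, where $y$ is the selected endpoint: its values have only had $v$ replaced by $y$. For the remaining members there are two possibilities.

- If $E_0=\emptyset$, no block selects $v$, so the flag $t_v$ is unmatched. Each $r_v$ joins the group that its block selected.
- If $E_0\ne\emptyset$, all blocks of edges of $G$ at $v$ select $v$. Their tuples $r_v$ still match $t_v$. The flag has $v$ on $E_0$ and $*$ on $C$, so it is unmatched.

*From an MRI to a cover.* Consider any run of minimum excess, with arbitrary update values. Its excess is at most $c\tau<N-1$. Hence no trap tuple is matched in $D_1$, for otherwise all $N$ tuples of that trap would end with equal outputs.

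Let $W$ be the set of vertices whose flag has all outputs 0 in $D_1$ or in $D_2$. We claim that $W$ covers each edge $e=\{u,v\}$ of $G$. One of the $N$ blocks of $e$ contributes no excess. Its cells under $C$ take values in $e$, and its outputs end at 0. Look at this block in $D_1$.

- Suppose some $r_x$ is not constant on $E$. It agrees with a trap on $\mathit{LHS}(m_2)$, so it is unmatched. Its outputs are therefore 0 already in $D_1$. In $D$ it matched $t_x$, and the flag of $x$ is either $t_x$ or another match of $t_x$. So that flag has outputs 0 in $D_1$, and $x\in W$.
- Otherwise $r_u$ and $r_v$ are both constant on $E$. They agree on $C$, hence on $E$, so $E_0=\emptyset$. They match the flag $t_x$ for some $x\in e$. That flag has outputs 0 in $D_2$, and again $x\in W$.

Next we charge at least $c$ changes to each $v\in W$. If all outputs of its flag are changed, we charge those. Otherwise one of them returns from 0 to $v$ in the second step, so the flag is matched in $D_1$.

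- If $E_0=\emptyset$, the flag matches an $R$-tuple of some block, and hence all twins in that block.
- If $E_0\neq\emptyset$, the flag has the same matches as its own twins.

Either way, at least $h>c$ outputs of twins end with value $v$, and we charge those. No change is charged twice.

The excess is thus at least $c|W|\geq c\tau$. Equality must hold, so $W$ is a minimum cover and the flags outside $W$ are unchanged. If $v$ is in no minimum cover, its flag therefore survives in every MRI. If $v$ is in a minimum cover, the run constructed above gives an MRI in which no output is $v$.

So $v$ is a resolved answer for an output column of the flags iff it is in no minimum cover. Lemma 1 gives hardness.

#### Case 2: $E$ is disjoint from $\mathit{RHS}(m_1)$

Now $E$ is the set of attributes of $R$ in a single L-component $K$ of $m_2$. Let $C$ be the R-component of $m_1$ that contains $F$. Replace each edge of $G$ by two opposite arcs, and let $q$ be the number of arcs.

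*The instance.*

- For each arc $j=(u,v)$, create a *hub* of four loose tuples with $j$ on $K$. One $R$-tuple and one $S$-tuple have outputs $u$. The other $R$-tuple and $S$-tuple have outputs $v$.
- For each vertex $v$, create a block with all outputs $v$. It contains one $S$-tuple, an $R$-tuple $r_{v,j}$ with $j$ on $K$ for each arc $j$ incident to $v$, and five more $R$-tuples, each with its own new value on $K$. Three of these five have $F=0$, and two have $F=v$. Every other position of the block under $C$ has its own new value.

The only non-constant $m_1$-cell of block $v$ is the one under $C$. It contributes excess 0 if it takes 0, excess 1 if it takes $v$, and at least 2 otherwise.

*Lower bound.* In any run, let $W$ be the set of vertices whose cell does not take 0. Let $d$ be the number of edges not covered by $W$.

The $R$- and $S$-tuples of a hub always match each other, which forces at least $h$ changes in the hub. If $j$ is an arc of an uncovered edge $\{u,v\}$, then $r_{u,j}$ and $r_{v,j}$ both match its hub in $D_1$. They end with equal outputs, which forces another change. Since $|W|+d\ge\tau$,

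$$\text{excess}\ \ge\ hq+|W|+2d\ \ge\ hq+\tau .$$

Equality requires that $W$ is a minimum cover, and that the cell of each $v\in W$ takes the value $v$.

*Upper bound.* Given a minimum cover $W$, let the cell of $v$ take $v$ if $v\in W$, and 0 otherwise.

The values on $K$ ensure that only hub tuples and the tuples $r_{v,j}$ can be matched, and only with the hub of their own arc. The value of $F$ ensures that $r_{v,j}$ is unmatched in $D$, and is matched in $D_1$ only if $v\notin W$. So at most one tuple joins each hub.

In the first step, give the hub the output value of that tuple, or either endpoint if there is none. The second step changes nothing, and the excess is $hq+\tau$.

Thus $v$ is a resolved answer for $R[F]$ iff it is in every minimum cover. Lemma 1 gives hardness. □

### Proof of Proposition 1

Give each position cost 0 if it ends with its original value, and cost 1 otherwise. The value $a$ is a resolved answer iff the minimum total cost increases when ending with $a$ in the queried column is given infinite cost. It suffices to compute both minima.

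*Values.* Let $P$ be the number of positions. Let $V$ consist of:

- the values of $D$, and $a$;
- a symbol for a second member of the similarity class of $a$, if the domain has one and $D$ does not;
- $2P$ further values, dissimilar to each other and to the preceding ones.

The given bit settles the second item. The further values are available from (A1), since by transitivity any value is similar to at most one member of the list.

Every run can be moved into $V$ at no greater cost. Rename the output values outside $V$ and the further values used as outputs injectively into the further values. Under $\mathit{RHS}(m_1)$, consider each value that is neither $a$ nor in $D$. If it is similar to $a$ or to a value of $D$, replace it by a similar member of $V\setminus\{a\}$. Otherwise replace it by a further value, using one for each similarity class. These replacements preserve all matches and all equalities between outputs.

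*Blocks.* For an MD, let the *key* of a tuple list the similarity classes of its values, one for each similarity atom. An $R$-tuple and an $S$-tuple match iff their keys are equal. The matched tuples therefore form complete bipartite components. Call these *blocks* for $m_1$, and *groups* for $m_2$.

Every group lies inside a block, so tuples outside blocks never change and the blocks can be optimized separately. A block has a bounded number of $m_1$-cells. We try all allowed assignments of values from $V$ to them. Each assignment determines the groups of $D_1$.

*Outputs.* Within a block, a group of $D$ meets at most one group of $D_1$. Indeed, suppose it meets two. Their keys agree on each atom that involves $\mathit{RHS}(m_1)$, because such an attribute is constant over the block in $D_1$. Their keys also agree on all other atoms, whose values have not changed. So the two groups coincide.

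Each $m_2$-cell of $D$ thus meets at most one non-singleton $m_2$-cell of $D_1$. Those that meet none are optimized individually.

For each non-singleton $m_2$-cell $Y$ of $D_1$, let $O_1,\dots,O_k$ be the cells of $D$ that meet it. The first step gives $O_i$ a value $y_i$, which is prescribed if $O_i$ is constant. The second gives $Y$ a value $z$. The cost is that of $z$ on $Y$, plus that of each $y_i$ on $O_i\setminus Y$.

The only further constraint is that $z=y_1$ or $y_i\ne y_1$ for some $i$. Enumerate the choices of $(z,y_1,i,y_i)$ that satisfy it, and optimize the other $y_j$ independently. This takes polynomial time. □

### Proof of Theorem 2

If every similarity atom of $m_1$ occurs in $m_2$, then (iii) fails for both predicates. So $M$ is not critical, and it is easy by Proposition 1.

Otherwise, take an atom of $m_1$ that is missing from $m_2$. By the hypothesis, its two attributes form an L-component of $m_1$ disjoint from $\mathit{LHS}(m_2)$. So (iii) holds for both predicates. By linearity, one of them has an attribute $F$ as in (i).

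An attribute of $\mathit{LHS}(m_1)$ is in no R-component of $m_1$. By the hypothesis, it shares no L-component of $m_2$ with another attribute of its predicate. It is therefore not in the ES of $F$, which gives (ii). So $M$ is critical, and it is hard by Theorem 1. □

### Proof of Proposition 2

Take a CNF formula with nonempty clauses. Give each variable $x$ the list $\{x,\neg x\}$. Give each clause the list of its literals together with an extra value $a$. All names differ from 0.

For each variable or clause $v$, and each $\ell$ in its list, create $R(v,0,\ell,0)$ and $S(v,0,\ell,0)$. For each clause $c$ and each variable $x$ in it, create

$$R(c,x,\nu,0),\qquad S(x,c,\nu',1),$$

with two new values $\nu,\nu'$.

Each variable or clause has one $m_1$-cell, whose most frequent values are those in its list. There are no $m_2$-matches in $D$. In $D_1$, only the displayed pairs can match. Such a pair matches iff the cells of $c$ and $x$ take the same value, and this forces an output change.

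So the runs of excess 0 are the choices from the lists in which no clause agrees with one of its variables. One such run exists, in which every clause takes $a$. These runs therefore give exactly the MRIs.

Read the value chosen by a variable as its false literal. A clause can then avoid $a$ iff it has a true literal. Thus $a$ is a resolved answer for $R[C]$ iff the formula is unsatisfiable. □

### Proof of Theorem 3

By Ladner's theorem [7], if P ≠ NP, there is a language $\Lambda\in\mathrm{NP}\setminus\mathrm{P}$ that is not NP-hard under polynomial-time Turing reductions. Fix a polynomial-time verifier for it.

Let the domain be the disjoint union of the natural numbers, the strings $w$, and the pairs of strings $(w,\pi)$. The similarity class of $w$ consists of $w$ and all pairs $(w,\pi)$ accepted by the verifier. All other classes are singletons. This equivalence relation is decidable in polynomial time, and the numbers witness (A1).

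By Example 1, $w$ is a resolved answer for $R[C]$ in $D_w$ iff its class is a singleton, that is, iff $w\notin\Lambda$. So the pair is not easy.

Whether a value is similar to another can be decided directly for numbers and pairs, and with one query to $\Lambda$ for strings. By Proposition 1, every RAP for the pair is decidable in polynomial time with an oracle for $\Lambda$. If one of them were NP-hard, then $\Lambda$ would be too. So the pair is not hard. □
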